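# Observational Learning from a One-Bit Summary of Recent Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents guess a binary state in sequence, using private signals with bounded likelihood ratios. A designer chooses their decision rules, which may be randomized and may depend on the agent's position. Drakopoulos, Ozdaglar and Tsitsiklis showed that decisions can converge to the state in probability when each agent sees her last two predecessors, but not when she sees only the last one. We ask what happens when each agent sees a single bit, computed from the last $K$ decisions by a fixed Boolean function called the summary.

One bit can suffice. Learning is possible from the conjunction of the last and third-last decisions, although it is impossible from any one-bit summary of the last two, and from any majority of the last $K$. We characterize learning for all summaries that are monotone and that drive agents who copy them to a consensus. For these, learning is possible exactly when two arbitrarily distant agents can both be pivotal in overturning a consensus. This can be tested in time polynomial in the size of the truth table.

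For general summaries no effective criterion exists. For every fixed informative signal structure with bounded likelihood ratios, it is undecidable whether a given Boolean function permits learning in probability.

# Chapter 1. Introduction

## 1.1 Problem motivation

A review site often replaces the recent opinions about a product by one label, such as "recommended" or "not recommended". A sensor may likewise read a single alarm bit, which a fixed circuit computes from the latest reports. In both cases the agent receives one bit from society and returns one bit to it.

The thesis [7] and its journal version [8] study agents who see the last $K$ binary decisions in full. With boundedly informative signals, suitably designed rules achieve learning in probability if $K\ge2$, and no rules do if $K=1$. It is tempting to conclude that an agent needs two bits of social information. In the construction of [7], the observations $00$ and $11$ report a consensus, while $01$ and $10$ tell the agent that a test of the consensus is under way.

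An agent who reads one bit cannot be told that a test is under way. Each value of the bit is also produced by a consensus, so a late agent has to copy it almost always. Can such agents learn nevertheless, and from which summaries?

## 1.2 Contributions

Agent $n$ observes $\varphi(x_{n-K},\dots,x_{n-1})$, where $\varphi:\{0,1\}^K\to\{0,1\}$ is fixed. All results assume bounded likelihood ratios and concern learning in probability under designed, possibly randomized, rules.

**(i) A criterion.** Suppose that $\varphi$ is monotone, and that agents who copy it always reach a consensus. We prove that learning is possible if and only if there are arbitrarily large minimal sets of dissenters that overturn a consensus (Theorem 1). The condition can be checked in time polynomial in $2^K$. It has the following consequences.

- A weighted vote whose nonnegative weights do not increase with age never permits learning.
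- The conjunction of the decisions at a set of lags permits learning unless that set has the form $\{g,2g,\dots,kg\}$. Thus $x_{n-1}\wedge x_{n-3}$ permits learning and $x_{n-1}\wedge x_{n-2}$ does not.
- The majority of $x_{n-1},x_{n-2},x_{n-5}$ permits learning.

**(ii) Undecidability.** No algorithm can determine from the truth table of an arbitrary $\varphi$ whether it permits learning (Theorem 2). This holds for each fixed signal structure, for instance a coin with bias $1/4$ or $3/4$.

## 1.3 Related literature

### 1.3.1 Statistics/engineering literature

Cover [6] showed that a four-valued memory with time-varying updates can resolve two hypotheses, and Koplowitz [12] reduced four values to three. The closest work is [7, 8], which requires the decisions of all late agents, and not merely a subsequence, to be correct with high probability. Two of our tools come from these sources. Our positive results use Cover's test for a long run of favorable signals, started rarely as in [7]. Our negative results use the device in [7] of choosing a stretch of agents over which a transition has constant probability. The impossibility theorem for $K=1$ is the case $\varphi=x_{n-1}$ of Theorem 1.

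Tsitsiklis and Athans [16] proved that designing optimal rules for finite decentralized detection problems is NP-hard. Undecidability is known for planning under partial observation [13] and for the value 1 problem of probabilistic automata [10], which is the source of our reduction. In those problems the instance supplies the transition probabilities. Fijalkow, Gimbert, Horn and Oualhadj [9] allow the probabilities to be fixed but unspecified. Our instance is a deterministic function, and the designer chooses the probabilities anew for each agent. The randomness needed for the reduction must therefore be extracted from the requirement of learning itself.

### 1.3.2 Economics literature

The failure of Bayesian agents to aggregate bounded signals goes back to [4, 5, 15], and its dependence on who observes whom is studied in [1]. Summary statistics of past actions appear in the rating systems of [2] and in [3], where agents see the sum of the most recent actions. In [14], agents may supplement their observations by asking questions of limited capacity. The hardness of computing Bayesian decisions in a network is established in [11]. These papers concern self-interested agents, while our question is what any rules can achieve. Counting the rare deviations that overturn a convention is familiar from stochastic stability [17].

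We know of no earlier study of which Boolean summaries permit learning, and of no earlier undecidability result for observational learning.

## 1.4 Organization

Chapter 2 gives the model and two general tools. Chapter 3 treats monotone summaries, and Chapter 4 proves undecidability. Chapter 5 collects the results and some open problems.

# Chapter 2. The model

This chapter defines the observation model and represents a decision profile as a random perturbation of a deterministic recursion.

## 2.1 Formulation

The state $\theta\in\{0,1\}$ is uniformly distributed, and $\mathbb P^\theta$ denotes probability conditional on it. Given $\theta$, the signals $s_1,s_2,\dots$ are independent with law $F_\theta$. Throughout, we assume $F_0\neq F_1$ and **Bounded Likelihood Ratios**: the two laws are equivalent, and for some $M<\infty$,
$$1/M\le dF_0/dF_1\le M .$$
We fix a set $E$ of signals such that the numbers $f_\theta=F_\theta(E)$ satisfy $0<f_0<f_1<1$.

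Agent $n$ makes a decision $x_n\in\{0,1\}$, and we put $x_n=0$ for $n\le0$. Her **window** is $v_n=(x_{n-K},\dots,x_{n-1})$. The constant windows $\mathbf 0$ and $\mathbf 1$ are the **consensus** windows, and $\boldsymbol\theta$ is the correct one. A **summary** is a function $\varphi:\{0,1\}^K\to\{0,1\}$.

Agent $n$ sees only $\varphi(v_n)$ and $s_n$. Using private randomization, she decides $1$ with probability $d_n(\varphi(v_n),s_n)$. The sequence $(d_n)$ is a **decision profile**. The construction in [7] is also randomized.

**Definition 1.** A profile achieves *learning in probability* if $\mathbb P(x_n=\theta)\to1$. A summary *permits learning* if some profile does so.

By the union bound, learning implies $\mathbb P^\theta(v_n=\boldsymbol\theta)\to1$. If $\varphi(\mathbf 0)=\varphi(\mathbf 1)=y$, this forces $\int d_n(y,s)\,dF_\theta(s)\to\theta$ for both $\theta$, contrary to bounded likelihood ratios. Replacing $\varphi$ by $1-\varphi$ does not change anyone's information. We therefore assume
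$$\varphi(\mathbf 0)=0,\qquad \varphi(\mathbf 1)=1 .$$

## 2.2 Flips

For a given profile, let
$$a_n^\theta=\int d_n(0,s)\,dF_\theta(s),\qquad b_n^\theta=\int\bigl(1-d_n(1,s)\bigr)\,dF_\theta(s).$$
Under $\mathbb P^\theta$ we can realize the decision process as
$$x_n=\begin{cases}\alpha_n,&\varphi(v_n)=0,\\ 1-\beta_n,&\varphi(v_n)=1,\end{cases}\tag{2.1}$$
where all the $\alpha_n$ and $\beta_n$ are independent Bernoulli variables with means $a_n^\theta$ and $b_n^\theta$.

We call $n$ an **up-flip** if $\alpha_n=1$ and a **down-flip** if $\beta_n=1$. An up-flip has no effect when the summary is $1$, and a down-flip has none when it is $0$. A **follower** is an agent who never flips. We describe rules by their flip probabilities, and every flip that is not mentioned has probability zero.

**Lemma 1.** *We have $a_n^\theta\le Ma_n^{1-\theta}$ and $b_n^\theta\le Mb_n^{1-\theta}$. If the profile achieves learning, then $\mathbb P^0(v_n=\mathbf 1)>0$ for all large $n$, and*
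$$\eta_N:=\sup_{n\ge N}\max_\theta\max\{a_n^\theta,b_n^\theta\}\longrightarrow0 .$$

*Proof.* The inequalities follow from bounded likelihood ratios. Any finite set of signals has equivalent laws under the two states, so $\mathbb P^1(v_n=\mathbf 1)>0$ implies $\mathbb P^0(v_n=\mathbf 1)>0$. Finally, $\mathbb P^0(x_n=1)\ge\mathbb P^0(v_n=\mathbf 0)\,a_n^0$ gives $a_n^0\to0$. Similarly $b_n^1\to0$, and the inequalities cover the other two sequences. ∎

## 2.3 A sufficient condition and a necessary condition

A **block** is a finite list of decision rules. For a block, define
$$\ell_\theta=\mathbb P^\theta(\text{final window}\ne\boldsymbol\theta\mid\text{initial window }\boldsymbol\theta),$$
$$g_\theta=\min_v\ \mathbb P^\theta(\text{final window}=\boldsymbol\theta\mid\text{initial window }v).$$
The block is **$\varepsilon$-good** if the following hold for both $\theta$:

- $g_\theta>0$ and $\ell_\theta\le\varepsilon g_\theta$;
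- under $\mathbb P^\theta$ and from the initial window $\boldsymbol\theta$, each of its agents errs with probability at most $\varepsilon$.

**Lemma 2.** *If there is an $\varepsilon$-good block for every $\varepsilon>0$, then $\varphi$ permits learning.*

*Proof.* Let $z$ and $z'$ be the $\mathbb P^\theta$-probabilities that the window differs from $\boldsymbol\theta$ before and after an $\varepsilon$-good block. Then
$$z'\le \ell_\theta+(1-g_\theta)z\le g_\theta\varepsilon+(1-g_\theta)z .$$
Hence $z'\le\max\{z,\varepsilon\}$, and finitely many repetitions of the block bring this probability below $2\varepsilon$.

For $k=1,2,\dots$ in turn, repeat a $(1/k)$-good block until the probability is at most $2/k$ under both states. Every block of stage $k+1$ then starts with $z\le2/k$. Each of its agents errs with probability at most $2/k+1/(k+1)$. ∎

For the necessary condition, let $\mathcal U$ and $\mathcal D$ be finite families of nonempty finite sets of integers. For an interval $I$ of agents, let $A_I$ be the event that the up-flips in $I$ contain a translate of a member of $\mathcal U$. Define $B_I$ in the same way from the down-flips and $\mathcal D$. These two events are independent under each $\mathbb P^\theta$.

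**Lemma 3.** *If a profile achieves learning, there is $c>0$ such that, for every large $N$, at least one of the following holds:*

1. $\mathbb P^0(B_{[N,\infty)})<1$;
2. $\mathbb P^0(A_I\setminus B_I)\ge c$ *for some finite* $I=[N,N']$;
3. $\mathbb P^1(B_I\setminus A_I)\ge c$ *for some finite* $I=[N,N']$.

*Proof.* Let $r$ be the largest size of a set in $\mathcal U\cup\mathcal D$. Sample the flips under $\mathbb P^\theta$ and retain each independently with probability $1/M$. By Lemma 1, the retained flips are stochastically dominated by the flips under $\mathbb P^{1-\theta}$. A given set of at most $r$ flips is retained with probability at least $M^{-r}$. Therefore
$$\mathbb P^{1-\theta}(A_I)\ge M^{-r}\mathbb P^\theta(A_I),\qquad \mathbb P^{1-\theta}(B_I)\ge M^{-r}\mathbb P^\theta(B_I).$$

Take $N$ with $\eta_N\le1/4$. Let $p(n)$ be the largest of the four numbers $\mathbb P^\theta(A_{[N,n]})$ and $\mathbb P^\theta(B_{[N,n]})$. Then $p(N-1)=0$. Also $p(n)-p(n-1)\le1/4$, because a translate completed at time $n$ requires a flip at $n$.

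If alternative 1 fails, then $p(n)\to1$, so $p(N')\in[1/4,1/2]$ for some $N'$. Let $I=[N,N']$. If the maximum is attained by $A_I$, then $\mathbb P^0(A_I)\ge M^{-r}/4$ and $\mathbb P^0(B_I)\le1/2$. Independence gives alternative 2 with $c=M^{-r}/8$. If it is attained by $B_I$, we obtain alternative 3 in the same way. ∎

# Chapter 3. Monotone summaries

A summary is **monotone** if it is nondecreasing in each coordinate. It is **decisive** if a population of followers reaches a consensus window from every initial window. Since there are $2^K$ windows, it then does so within $T=2^K$ steps. This chapter settles the question for summaries with both properties.

## 3.1 Tipping sets

For a finite set $V\subset\mathbb Z$, let $x^V$ be the sequence that starts in the consensus $\mathbf 0$, in which the agents of $V$ decide $1$ and all others follow.

**Definition 2.** The set $V$ is *up-tipping* if $x^V$ is eventually $1$. *Down-tipping* sets are defined by exchanging $0$ and $1$. A member of a tipping set is *pivotal* if the set no longer tips without her.

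For a monotone summary, $x^V$ is nondecreasing in $V$. Hence a pivotal member of $V$ belongs to every tipping subset of $V$. "Minimal" will mean minimal under inclusion. Tipping sets of both kinds always exist, since $K$ consecutive agents form one.

**Theorem 1.** *Let $\varphi$ be monotone and decisive. For every informative signal structure with bounded likelihood ratios, the following are equivalent.*

- *(a) The summary $\varphi$ permits learning.*
- *(b) There are tipping sets with two pivotal members arbitrarily far apart.*
- *(c) There are minimal tipping sets of arbitrarily large size.*

*These conditions can be tested in time polynomial in $2^K$.*

In (b) and (c), tipping sets of either kind suffice. We prove the theorem through two lemmas.

## 3.2 No learning when minimal tipping sets are short

**Lemma 4.** *If $\varphi$ is monotone and all minimal tipping sets have diameter at most $D$, then $\varphi$ does not permit learning.*

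*Proof.* Suppose that a profile achieves learning. Let $\mathcal U$ and $\mathcal D$ be the finite families of minimal up-tipping and down-tipping sets whose least element is $0$. We first claim:

$(*)$ If $N\le t\le n$, $v_t=\mathbf 1$, and $B_{[N,n]}$ does not occur, then $v_{n+1}\ne\mathbf 0$.

Let $V$ be the set of down-flips in $[t,n]$. By (2.1), $x_j\ge(1-\beta_j)\varphi(v_j)$. By monotonicity, the decisions on $[t-K,n]$ dominate the sequence that starts in $\mathbf 1$, in which the agents of $V$ decide $0$ and all others follow. If $v_{n+1}=\mathbf 0$, that sequence also reaches $\mathbf 0$. Then $V$ is down-tipping and contains a minimal down-tipping set, so $B_{[N,n]}$ occurs. This proves $(*)$.

We now exclude the three alternatives of Lemma 3 for large $N$.

*Alternative 1.* The window $v_N$ is independent of the flips from time $N$ on. By Lemma 1, the event $\{v_N=\mathbf 1\}\setminus B_{[N,\infty)}$ has positive $\mathbb P^0$-probability. On it, $(*)$ shows that the window never returns to $\mathbf 0$. This contradicts learning.

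*Alternative 2.* On $A_I$, choose a minimal up-tipping set $V\subset I$ of up-flips, as a function of the up-flips alone. Put $t=\min V+D+T$. Let $G\subset A_I$ be the event that, in addition, there is no down-flip in $[\min V,t]$. By independence,
$$\mathbb P^0(A_I\setminus G)\le(D+T+1)\eta_N .$$
On $G$, the decisions dominate $x^V$ up to time $t$. The windows of $x^V$ after time $\max V$ are all nonzero, and its window at time $t$ is $\mathbf 1$.

It follows that $v_{N'+1}\neq\mathbf 0$ on $G\setminus B_I$. This is immediate if $N'<t$, and follows from $(*)$ otherwise. Hence
$$\mathbb P^0(v_{N'+1}\ne\mathbf 0)\ge c-(D+T+1)\eta_N,$$
which contradicts learning for large $N$.

*Alternative 3.* Exchange $0$ and $1$ in the preceding argument. ∎

## 3.3 Learning when minimal tipping sets are large

**Lemma 5.** *If $\varphi$ is decisive and has minimal tipping sets of arbitrarily large size, then $\varphi$ permits learning.*

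*Proof.* By symmetry, assume that the large sets are up-tipping. Fix $\varepsilon\in(0,1/2]$. Choose a minimal up-tipping set $U$ whose size $k$ satisfies $(f_0/f_1)^k\le\varepsilon^2$. Choose any minimal down-tipping set $U'$, of size $j$. Let $b=\varepsilon(pf_1)^k$, where $p>0$ is so small that $kp\le\varepsilon$ and $jb^{1/j}\le\varepsilon$.

Consider the following block.

1. There are $T$ followers.
2. Next comes a stretch containing a translate of $U$. Each member of the translate up-flips with probability $p$ if her signal is in $E$.
3. There are $T$ followers.
4. Next comes a stretch containing a translate of $U'$. Each member of the translate down-flips with probability $b^{1/j}$.
5. There are $T$ followers.

The window is a consensus after parts 1, 3 and 5. By minimality, parts 2 and 3 turn $\mathbf 0$ into $\mathbf 1$ exactly when all $k$ flips occur, which has probability $(pf_\theta)^k$. They leave $\mathbf 1$ unchanged. Parts 4 and 5 turn $\mathbf 1$ into $\mathbf 0$ with probability $b$, and leave $\mathbf 0$ unchanged. Consequently,
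$$\ell_0\le(pf_0)^k\le\varepsilon b,\qquad g_0\ge b,$$
$$\ell_1=b,\qquad g_1\ge(pf_1)^k(1-b)\ge \frac{b}{2\varepsilon}.$$
From the correct consensus, an error requires a flip away from it. Such a flip occurs in the block with probability at most $\varepsilon$. The block is therefore $2\varepsilon$-good, and Lemma 2 applies. ∎

*Proof of Theorem 1.* Every member of a minimal tipping set is pivotal, so Lemma 4 shows that (a) implies (b). Lemma 5 shows that (c) implies (a).

Assume (b). Passing to minimal tipping subsets gives minimal tipping sets of arbitrarily large diameter. Consecutive members $i<j$ of such a set satisfy $j-i\le T$. Otherwise $v_j$ would be a consensus, and either the members up to $i$ or the members from $j$ on would tip by themselves. The sizes are therefore unbounded, which is (c).

It remains to give the test. Write $v\cdot y$ for the window that follows $v$ after the decision $y$. Call a window *winning* if followers lead from it to $\mathbf 1$. Form a graph on the $4^K$ pairs of windows, with edges
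$$(u,v)\to(u\cdot\varphi(u),\,v\cdot\varphi(v))\qquad\text{and}\qquad(u,v)\to(u\cdot1,\,v\cdot1).$$
A walk of length $k$ from $(\mathbf 0,\mathbf 0\cdot1)$ corresponds to a set $V\subset[0,k]$ that contains $0$. It ends at the pair $(u,v)$ of windows of $x^{V\setminus\{0\}}$ and $x^V$ at time $k+1$. The set $V\cup\{k+1\}$ is up-tipping, with both extreme members pivotal, exactly when $v\cdot1$ is winning and neither $v$ nor $u\cdot1$ is.

Thus (b) holds for up-tipping sets exactly when arbitrarily long walks lead from $(\mathbf 0,\mathbf 0\cdot1)$ to such a pair. Equivalently, some such walk meets a cycle of the graph, which can be checked in polynomial time. Down-tipping sets are treated symmetrically. ∎

## 3.4 Votes and unanimity

**Corollary 1.** *Let $w_1\ge\dots\ge w_K\ge0$ and $0<q\le\sum_jw_j$. The summary that equals $1$ when $\sum_jw_jx_{n-j}\ge q$ does not permit learning.*

*Proof.* Put $S_n=\sum_jw_jx_{n-j}$ and $w_{K+1}=0$. Then
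$$S_{n+1}-S_n=\sum_{j=1}^K(w_j-w_{j+1})(x_n-x_{n-j}).$$
A decision $1$ cannot lower the score and a decision $0$ cannot raise it. So a decision that agrees with the summary leaves the summary unchanged.

Let $V$ be up-tipping, and let $n$ be the first time at which the summary of $x^V$ is $1$. All earlier ones belong to $V$. The set $V\cap[n-K,n-1]$ alone also makes the summary $1$ at time $n$, and hence forever. Minimal up-tipping sets therefore have diameter less than $K$. The same holds for down-tipping sets, and Lemma 4 applies. ∎

**Corollary 2.** *Let $J$ be a nonempty finite set of positive integers. The summary $\bigwedge_{j\in J}x_{n-j}$ permits learning if and only if $J$ is not of the form $\{g,2g,\dots,kg\}$.*

*Proof.* If $g=\gcd J$, the residue classes modulo $g$ form separate populations, each with lag set $J/g$. We may thus assume $g=1$ and $K=\max J$. The case $J=\{1,\dots,K\}$ is covered by Corollary 1.

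Otherwise choose $r\in\{1,\dots,K-1\}\setminus J$. The summary is monotone. It is also decisive. Indeed, among followers, a zero at time $t$ in the initial window produces a zero at $t+K$, and then at $t+K$ plus every sum of elements of $J$. All large integers are such sums.

For $m\ge1$, let
$$V=\{r,\,mK\}\cup\{t\in[1,(m+1)K-1]:\ t\not\equiv0,r\pmod K\}.$$
An agent in the class $r$ modulo $K$ has no lag pointing to the class $0$. By induction, $x^V_t=1$ for all $t\in[1,(m+1)K-1]$ outside the class $0$. Since $mK\in V$, the last $K$ of these times all carry ones, and $V$ is up-tipping.

A follower's decision is at most $x_{n-K}$. If $r$ or $mK$ is removed from $V$, its residue class therefore remains zero forever. Both members are pivotal, so condition (b) holds. ∎

**Corollary 3.** *The least $K$ for which some one-bit summary permits learning is $3$.*

*Proof.* For $K\le2$, the normalized summaries are $x_{n-1}$, $x_{n-2}$, their conjunction and their disjunction. Corollaries 1 and 2 exclude all four. The summary $x_{n-1}\wedge x_{n-3}$ permits learning by Corollary 2. ∎

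A summary that treats the two decisions symmetrically can also succeed.

**Example 1.** Let $\varphi$ be the majority of $x_{n-1},x_{n-2},x_{n-5}$. Among followers, two equal consecutive decisions are repeated forever. Alternation cannot persist, since it gives $x_{n-1}=x_{n-5}$ and hence $x_n=x_{n-1}$. So $\varphi$ is decisive.

For $m\geq1$, take $V=\{0\}\cup\{3,8,\dots,5m-2\}\cup\{5m+1\}$. Followers add ones at $5,10,\dots,5m$, and the ones at $5m$ and $5m+1$ show that $V$ tips.

A follower decides $1$ only on account of two earlier ones at distance $1$, $3$ or $4$ from each other. Without the member $5m+1$, followers therefore add only the ones at $5,10,\dots,5m$. Without the member $0$, they add only a one at $5m+3$. Both members are pivotal, and $\varphi$ permits learning.

## 3.5 Discussion

In these profiles no agent needs to know whether a test is in progress. Each scheduled dissenter acts on her own signal, and the summary checks whether all of them have dissented. A large minimal tipping set makes this one event arbitrarily informative.

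Decisiveness cannot be dropped from Theorem 1. The summary $x_{n-2}$ satisfies (b), since any even agent and any odd agent together form a minimal tipping set. By Corollary 2, it does not permit learning.

# Chapter 4. General summaries

This chapter shows that no algorithm extends the test of Theorem 1 to all summaries.

## 4.1 Probabilistic automata

A probabilistic automaton $\mathcal A$ has finitely many states, an initial state, a set of accepting states, and a rational stochastic transition matrix for each letter of a finite alphabet $\Gamma$. Its **value** $\operatorname{val}(\mathcal A)$ is the supremum, over finite words, of the probability of ending in an accepting state. We use one external result.

**Fact (Gimbert and Oualhadj [10]).** *It is undecidable whether a given probabilistic automaton has value $1$.*

**Theorem 2.** *There is an algorithm that converts a probabilistic automaton $\mathcal A$ into a summary $\varphi_{\mathcal A}$ such that, for every informative signal structure with bounded likelihood ratios,*
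$$\varphi_{\mathcal A}\text{ permits learning}\iff\operatorname{val}(\mathcal A)=1 .$$
*Consequently, for each such signal structure, it is undecidable whether a summary given by $K$ and its truth table permits learning.*

We may assume that each transition of $\mathcal A$ uses one fair coin. That is, the letter $\lambda$ moves the state $q$ to $\delta(q,\lambda,z)$, where $z$ is a fresh uniform bit.

To obtain this form, implement each rational transition by rejection sampling with fair bits. An original letter starts the sampling procedure. A new letter advances it by one bit, and does nothing once it has finished. Reject if the word ends, or an original letter arrives, while a procedure is unfinished. A word is then accepted with probability at most the original acceptance probability of the word obtained by deleting the new letter. Inserting enough copies of the new letter approaches this bound, so the value is unchanged.

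## 4.2 Simulating coins with rare inputs

We first replace $\mathcal A$ by a deterministic **controller** with alphabet $\Sigma=\Gamma\cup\{\mathsf{go},\mathsf{end}\}$. Its states are the states $q$ of $\mathcal A$ and the triples $(q,\lambda,z)$ with $\lambda\in\Gamma$ and $z\in\{\star,0,1\}$. It starts in the initial state of $\mathcal A$. Its transitions, for $z\in\{0,1\}$, are
$$\tau(q,\lambda)=(q,\lambda,\star),\qquad \tau((q,\lambda,\star),\lambda)=(q,\lambda,1),\qquad \tau((q,\lambda,z),\lambda)=(q,\lambda,1-z),$$
$$\tau((q,\lambda,z),\mathsf{go})=\delta(q,\lambda,z),\qquad \tau(q,\mathsf{go})=q,\qquad \tau(q,\mathsf{end})=\mathsf{stop}\ \text{ for accepting }q.$$
The blank input $\varnothing$ leaves every state unchanged. All other transitions are undefined, including those on an extra input $\bot$. The controller **stops** if it reaches $\mathsf{stop}$ before meeting an undefined transition.

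Thus the coin of $\mathcal A$ is replaced by the parity of the number of repetitions of a letter, and at least one repetition is required.

**Lemma 6.**

*(a) Let $\xi_1,\xi_2,\dots$ be independent inputs in $\Sigma\cup\{\varnothing,\bot\}$, with $\mathbb P(\xi_i=\varnothing)\ge1/2$ for every $i$. The controller stops with probability at most $\operatorname{val}(\mathcal A)$.*

*(b) Suppose that $\operatorname{val}(\mathcal A)=1$, and let $\varepsilon\in(0,1/2]$ and $\zeta>0$. There is a word $\sigma_1\cdots\sigma_k$ over $\Gamma\cup\{\mathsf{go}\}$ with the following property. If each letter is independently kept with probability $\varepsilon$, and is otherwise replaced by a blank, the controller ends in an accepting state of $\mathcal A$ with probability at least $1-\zeta$.*

*Proof.* (a) The controller can stop only at the first $\mathsf{end}$. When this input occurs, split the nonblank inputs up to and including it into maximal runs of equal letters. The *skeleton* is the list of the starting times and the letters of these runs.

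Fix a skeleton of positive probability. The event that it occurs prescribes blanks before the first starting time, and prescribes the input at each starting time. Between consecutive starting times, it restricts each input to be blank or the letter of the current run. This is a product event, so the inputs remain independent conditional on it.

The numbers of repetitions in the different runs are therefore conditionally independent. Each such number $Z$ is a sum of independent Bernoulli variables, whose means $p_i$ are at most $1/2$ because blanks have probability at least $1/2$. Hence, conditionally,
$$\mathbb P(Z\text{ odd})=\frac{1-\prod_i(1-2p_i)}2\le\frac12,$$
$$\mathbb P(Z\text{ even},\ Z>0)=\frac{1+\prod_i(1-2p_i)}2-\prod_i(1-p_i)\le\frac12 .$$

For the controller to stop, the letters of the skeleton must be $\lambda_1\,\mathsf{go}\,\lambda_2\,\mathsf{go}\cdots\lambda_m\,\mathsf{go}\,\mathsf{end}$ with $m\ge0$, possibly preceded by $\mathsf{go}$. Each $\lambda_j$ must be repeated at least once. Moreover, the parities of the repetitions must form a coin sequence on which $\mathcal A$ accepts $\lambda_1\cdots\lambda_m$.

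By the two inequalities, each coin sequence is produced in this way with conditional probability at most $2^{-m}$. The conditional probability of stopping is thus at most the acceptance probability of $\lambda_1\cdots\lambda_m$. Averaging over the countably many skeletons proves (a).

(b) Take a word accepted with probability greater than $1-\zeta$, and replace each letter $\lambda$ by $\lambda^j\,\mathsf{go}^j$. As $j\to\infty$, with probability tending to one, at least two letters of each of these runs are kept. The parities are independent and tend to uniform bits. The probability in question therefore tends to the acceptance probability of the word. ∎

## 4.3 Construction of the summary

We now store the state of the controller in the decisions, and let up-flips supply its inputs.

Number the states of the controller as $R=\{2,\dots,h\}$, with initial state $2$. Put $L=h+|\Sigma|+2$ and $K=3L$, and identify $\Sigma$ with $\{h+1,\dots,L-2\}$. For $r\in R$, let $W(r,\varnothing)=1^r0^{L-r}$, with positions numbered from $0$ to $L-1$. For $i\in\Sigma$, let $W(r,i)$ be the same word with position $i$ changed to $1$. These words are called **frames**.

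In a two-sided binary sequence, let $\rho_t$ be the length of the maximal run of ones that starts at $t$, if there is one of length at least two. Otherwise let $\rho_t=0$. The sequence is **regular** if it has no $L$ consecutive ones and, for every $t$:

- **(R1)** If $\rho_t>0$, then $x_t\cdots x_{t+L-1}$ is a frame $W(r,i)$ for which $\tau(r,i)$ is defined. We say that this frame starts at $t$.
- **(R2)** If a frame $W(r,i)$ starts at $t$ and $\tau(r,i)\in R$, then $\rho_{t+L}=\tau(r,i)$. In all other cases, $\rho_{t+L}\in\{0,2\}$.

Frames in a regular sequence do not overlap. A finite word, or a past $(x_t)_{t<n}$, is **admissible** if it is part of a regular sequence. Define $\varphi=\varphi_{\mathcal A}$ by
$$\varphi(v)=0\iff\text{the word }v0\text{ is admissible, or }v=1^j0^{K-j}\text{ for some }0\le j<K.\tag{4.1}$$
In particular, $\varphi(\mathbf 0)=0$ and $\varphi(\mathbf 1)=1$.

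Regularity is a condition on stretches of $2L+1$ consecutive symbols. This has two consequences. First, regular sequences are the two-sided walks in a finite graph, so the truth table of $\varphi$ can be computed. Second, two regular sequences that agree on $2L$ consecutive positions can be spliced there. Hence an admissible past remains admissible after a new symbol if and only if its last $2L$ symbols, followed by the new one, form an admissible word.

Given an admissible past, agent $n$ is **in a frame with state $r$** if, for some $t\le n<t+L$, one of the following holds:

- a frame at $t-L$ prescribes $\rho_t=r$ through (R2);
- no frame is prescribed at $t$, but $t+1<n$ and $x_{t-1}x_tx_{t+1}=011$. In this case $r=2$.

Her position in the frame is $n-t$. If there is no such $t$, the process is **idle**. The all-zero past is idle.

**Lemma 7.**

*(a) From an admissible past, and in the absence of down-flips, the process evolves as follows.*

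- *While it is idle, the summary is $0$. Idleness ends exactly when two consecutive ones are played, and these open a frame with state $2$.*
- *In a frame with state $r$, consider the up-flips at positions $r,\dots,L-1$. If there is none, another frame with state $r$ follows. If there is exactly one, at a position $i$ with $\tau(r,i)$ defined, a frame with state $\tau(r,i)$ follows, or the process becomes idle if $\tau(r,i)=\mathsf{stop}$.*
- *In every other case the process **collapses**: from one of these flips on, all decisions are $1$.*

*(b) From $\mathbf 1$, a down-flip followed by $K-1$ agents without up-flips produces $K$ zeros.*

*(c) From any window, $K$ followers lead to an admissible window or to $\mathbf 1$.*

*Proof.* (a) If an admissible past has window $1^j0^{K-j}$, then $j<L$. The past then ends in $2L$ zeros, and appending $0$ is admissible. So, on admissible pasts, the summary is $0$ exactly when appending $0$ is admissible. In particular, followers preserve admissibility.

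We now list the admissible continuations. In the idle case, appending zeros forever gives a regular sequence. If the last symbol is $0$, so does appending a single one and then zeros. If the last symbol is $1$, the preceding symbol is $0$, and this one can be used as the first symbol of $W(2,\varnothing)W(2,\varnothing)\cdots$. Both symbols are thus admissible.

In a frame with state $r$, only $1$ is admissible at positions below $r$. At a position $i\ge r$, the symbol $0$ is admissible. The symbol $1$ is admissible there exactly when $\tau(r,i)$ is defined and no earlier position from $r$ on carries a one. Necessity follows from (R1). For sufficiency, finish the frame with zeros, and then repeat the blank frame of the next state, or append zeros after $\mathsf{stop}$. This proves the first two assertions.

In every remaining case, an up-flip at some time $n$ makes the past inadmissible. By splicing, the word $x_{n-2L}\cdots x_n$ is inadmissible. The next $L$ windows contain this word and, inductively, end in $1$. By (4.1), the next $L$ decisions are ones. Every later window then ends in $L$ ones, and so has summary $1$.

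(b) This is the second clause of (4.1).

(c) Admissible windows stay admissible, and the windows $1^j0^{K-j}$ with $j<K$ lead to $\mathbf 0$. Every other window has summary $1$, and its successor ends in $1$. Followers therefore append ones until the window is admissible or equals $\mathbf 1$. ∎

## 4.4 No learning when the value is less than one

**Lemma 8.** *If $\operatorname{val}(\mathcal A)<1$, then $\varphi_{\mathcal A}$ does not permit learning.*

*Proof.* Suppose that a profile achieves learning. Apply Lemma 3 with $\mathcal U=\{\{0,1\}\}$ and $\mathcal D=\{\{0\}\}$. Thus $A_I$ means that $I$ contains two consecutive up-flips, and $B_I$ means that it contains a down-flip. Take $N$ so large that $|\Sigma|\eta_N\le1/2$ and $\mathbb P^\theta(v_N=\boldsymbol\theta)\ge1/2$ for both $\theta$.

*Alternative 1.* By Lemma 1, with positive $\mathbb P^0$-probability we have $v_N=\mathbf 1$ and no down-flip from time $N$ on. All later decisions are then wrong, contrary to learning.

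*Alternative 2.* The event $C=\{v_N=\mathbf 0\}\cap(A_I\setminus B_I)$ has $\mathbb P^0$-probability at least $c/2$. On $C$, let $t,t+1$ be the first two consecutive up-flips in $I$. They open a frame with state $2$.

Define the input $\xi_j$ from the up-flips at the times $t+(j-1)L+i$ with $i\in\Sigma$. It is $\varnothing$ if there is none, it is $i$ if the only one is at position $i$, and it is $\bot$ otherwise. Conditioning on $C$ and $t$ does not affect the up-flips after time $t+1$. The inputs are therefore conditionally independent, and each is blank with probability at least $1/2$.

By Lemma 6(a), with conditional probability at least $1-\operatorname{val}(\mathcal A)$, the controller never stops on these inputs. By Lemma 7(a), the frames up to time $N'$ follow the run of the controller unless the process collapses. If the controller never stops, the process thus does not become idle, and $v_{N'+1}$ contains a one. Hence
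$$\mathbb P^0(v_{N'+1}\ne\mathbf 0)\ge \frac c2\bigl(1-\operatorname{val}(\mathcal A)\bigr),$$
which contradicts learning for large $N$.

*Alternative 3.* The event $\{v_N=\mathbf 1\}\cap(B_I\setminus A_I)$ has $\mathbb P^1$-probability at least $c/2$. On it, let $t$ be the first down-flip in $I$. Discard the event that an up-flip occurs in $[t+1,t+K-1]$, which costs at most $K\eta_N$.

By Lemma 7(b), the $K$ decisions starting at $t$ are zeros. After them, up to time $N'$, there are no two consecutive up-flips. The process stays idle, with summary $0$, so further down-flips have no effect. Hence
$$\mathbb P^1(v_{N'+1}\ne\mathbf 1)\ge c/2-K\eta_N,$$
which again contradicts learning for large $N$. ∎

## 4.5 Learning when the value is one

**Lemma 9.** *If $\operatorname{val}(\mathcal A)=1$, then $\varphi_{\mathcal A}$ permits learning.*

*Proof.* Fix $\varepsilon\in(0,1/2]$. We build an $8\varepsilon$-good block from three kinds of stage.

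**Cleaning.** This stage consists of $K$ followers, a long middle part, and $K$ more followers. In the middle part, the second, fourth, sixth, … agents up-flip with probability $\varepsilon$.

Cleaning turns an idle process into $\mathbf 0$ and leaves $\mathbf 1$ unchanged. We claim that, if the middle part is long enough, it leads from any window to a consensus with probability at least $1/2$.

After the first $K$ followers the window is admissible or $\mathbf 1$, by Lemma 7(c). In the first case, extend it to an admissible past and apply Lemma 7(a). An idle process stays idle in the middle part, because the first agent follows and no two up-flips are adjacent. Since $L-h\ge4$, every complete frame contains at least two agents who may up-flip at positions $h$ or higher. Each such frame therefore collapses with conditional probability at least $\varepsilon^2$.

For a long middle part, the process is thus idle or has collapsed with probability at least $1/2$. The last $K$ followers then produce a consensus, as claimed.

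**Trial.** Let $\pi_\theta=(1-\varepsilon(1-f_\theta))^m$, with $m$ so large that $\pi_0\le\varepsilon^3\pi_1$. Take $\sigma_1\cdots\sigma_k$ from Lemma 6(b) with $\zeta=\pi_0$. The trial consists of $k+m+1$ groups of $L$ agents, with positions $0,\dots,L-1$ in each group.

- The first two agents of the first group each up-flip with probability $\varepsilon$.
- In group $j\le k$, the agent at position $\sigma_j$ up-flips with probability $\varepsilon$.
- In each of the next $m$ groups, the agent at position $\mathsf{end}$ up-flips with probability $\varepsilon$ if her signal is outside $E$.
- In the last group, the agent at position $h$ up-flips with probability $\varepsilon$.

Start the trial from $\mathbf 0$. Only its first two agents can produce adjacent up-flips. With probability $1-\varepsilon^2$ they do not both flip, and the process stays idle.

Otherwise the frames coincide with the groups. With conditional probability at least $1-\pi_0$, the state after $k$ groups is accepting. From there, any input $\mathsf{end}$ makes the process idle for the rest of the trial. No such input occurs with probability $\pi_\theta$, and in that case the last possible flip, if it occurs, causes a collapse. Therefore
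$$\mathbb P^0(\text{not idle after the trial})\le2\varepsilon^2\pi_0,\qquad \mathbb P^1(\text{collapse})\ge\tfrac12\varepsilon^3\pi_1 .\tag{4.2}$$

**Return.** One agent down-flips with probability $b=\varepsilon^4\pi_1$, and $K$ followers come after her. This stage leaves $\mathbf 0$ unchanged. It turns $\mathbf 1$ into $\mathbf 0$ with probability $b$, and otherwise leaves it unchanged.

The block is: cleaning, trial, cleaning, return. By (4.2) and the properties of cleaning,
$$\ell_0\le2\varepsilon^2\pi_0\le2\varepsilon b,\qquad \ell_1=b .$$
From any window, the second cleaning ends in a consensus with probability at least $1/2$. This gives $g_0\ge b/2$. Using the first cleaning and (4.2), we also get
$$g_1\ge\tfrac12\cdot\tfrac12\varepsilon^3\pi_1\cdot(1-b)\ge\frac{b}{8\varepsilon}.$$
Thus $\ell_\theta\le8\varepsilon g_\theta$ for both states.

Finally, start the block from $\mathbf 0$. Unless the first two agents of the trial both flip, the process is idle throughout, and an agent decides $1$ only through her own up-flip. Each agent therefore decides $1$ with probability at most $\varepsilon^2+\varepsilon$. From $\mathbf 1$, each agent decides $0$ with probability at most $b$. The block is $8\varepsilon$-good, and Lemma 2 applies. ∎

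*Proof of Theorem 2.* Section 4.3 computes $\varphi_{\mathcal A}$ from $\mathcal A$, without reference to the signals. Lemmas 8 and 9 give the equivalence. An algorithm that decided whether a summary permits learning would therefore decide the value 1 problem. ∎

## 4.6 Discussion

The reduction rests on the requirement, emphasized in [7], that all late agents be correct with high probability. This requirement forces flips to be rare. The designer can make it almost certain that an input is delivered, by giving many agents the chance to deliver it. She cannot also control the parity of the number of deliveries. The summary uses that parity as the coin of a probabilistic automaton.

# Chapter 5. Conclusions

## 5.1 Summary

The table lists the results for designed, randomized rules under bounded likelihood ratios.

| Observation of agent $n$ | Learning in probability |
|---|---|
| $x_{n-1}$ | impossible [7, 8] |
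| the pair $(x_{n-2},x_{n-1})$ | possible [7, 8] |
| any one-bit summary of that pair | impossible (Corollary 3) |
| a vote with nonnegative weights that do not increase with age | impossible (Corollary 1) |
| $x_{n-1}\wedge x_{n-3}$ | possible (Corollary 2) |
| the majority of $x_{n-1},x_{n-2},x_{n-5}$ | possible (Example 1) |
| a monotone decisive summary | possible exactly when minimal tipping sets have unbounded size (Theorem 1) |
| an arbitrary one-bit summary | undecidable (Theorem 2) |

## 5.2 Research directions and open problems

The summaries constructed in Chapter 4 are not decisive, and the construction does not preserve monotonicity. We do not know whether either property alone makes the problem decidable.

In all the cases settled here, the answer is the same for every informative signal structure with bounded likelihood ratios. It remains open whether some summary permits learning only when the signals are sufficiently strong.

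# Bibliography

[1] D. Acemoglu, M. A. Dahleh, I. Lobel and A. Ozdaglar. Bayesian learning in social networks. *Review of Economic Studies* 78, 2011.

[2] D. Acemoglu, A. Makhdoumi, A. Malekian and A. Ozdaglar. Learning from reviews: the selection effect and the speed of learning. *Econometrica* 90, 2022.

[3] N. Antic and H. Pei. Informative imitation. arXiv:2610.25539, 2026.

[4] A. V. Banerjee. A simple model of herd behavior. *Quarterly Journal of Economics* 107, 1992.

[5] S. Bikhchandani, D. Hirshleifer and I. Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. *Journal of Political Economy* 100, 1992.

[6] T. M. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics* 40, 1969.

[7] K. Drakopoulos. *Observational Learning with Finite Memory*. Master's thesis, MIT, 2011.

[8] K. Drakopoulos, A. Ozdaglar and J. N. Tsitsiklis. On learning with finite memory. *IEEE Transactions on Information Theory* 59, 2013. arXiv:1209.1122.

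[9] N. Fijalkow, H. Gimbert, F. Horn and Y. Oualhadj. Two recursively inseparable problems for probabilistic automata. *MFCS*, 2014. arXiv:1709.03122.

[10] H. Gimbert and Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. *ICALP*, 2010.

[11] J. Hązła, A. Jadbabaie, E. Mossel and M. A. Rahimian. Bayesian decision making in groups is hard. *Operations Research* 69, 2021.

[12] J. Koplowitz. Necessary and sufficient memory size for m-hypothesis testing. *IEEE Transactions on Information Theory* 21, 1975.

[13] O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.

[14] G. Schoenebeck, S.-T. Su and V. Subramanian. Social learning with questions. arXiv:1811.00226, 2018.

[15] L. Smith and P. Sørensen. Pathological outcomes of observational learning. *Econometrica* 68, 2000.

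[16] J. N. Tsitsiklis and M. Athans. On the complexity of decentralized decision making and detection problems. *IEEE Transactions on Automatic Control* 30, 1985.

[17] H. P. Young. The evolution of conventions. *Econometrica* 61, 1993.
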